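# Near-Optimal Reuse of Matrix-Vector Products for Drawing Many Gaussian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling a Gaussian whose precision matrix is available only through matrix-vector products is a basic step in Bayesian computation, and one usually needs many samples. A separate Krylov run for each sample is accurate, but the cost grows linearly. Reusing one Lanczos basis with an isotropic complement needs no further products, but its error accumulates over the batch. We determine how much reuse is possible in exact arithmetic. Let the $d\times d$ precision matrix have spectrum in a known interval $[1,\kappa]$. The worst-case number of products needed for $N$ independent samples, with joint total variation error $\varepsilon\le1/10$, is

$$\min\{d,\ N\sqrt\kappa,\ (\kappa-1)\sqrt{Nd}\},$$

up to a factor $O(\log^3(Nd/\varepsilon))$ and an additive term of the same size. The lower bound holds for all adaptive randomized algorithms. The last term, which grows only as $\sqrt N$, is attained by a new sampler that corrects the whole batch at once. For fixed $\kappa\ge2$, fixed $\varepsilon$ and $N\le d$, we also find the leading constant: as $d\to\infty$, the cost per sample is $\log(d/N)/(4\log\rho)+O(\log\log d)$, where $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

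**Keywords:** Gaussian sampling, Krylov subspace methods, Matrix-vector complexity, Lower bounds, Hamiltonian Monte Carlo.

## 1 Introduction

Laplace approximations and Gaussian random fields require samples from $\mathcal N(0,A^{-1})$, where the positive definite matrix $A$ is too large to factor. Often it can only be multiplied with vectors, and each product needs a pass over a data set. Polynomial methods give one accurate sample from $O(\sqrt\kappa\log d)$ products, where $\kappa$ is the condition number. Monte Carlo estimates need many samples, so it matters whether this work can be shared.

Fifen, Karambal and Hennig (2026) share all of it. They run the Lanczos algorithm once, keep the coupling at the truncation boundary, and replace the rest of the unresolved covariance by a multiple of the identity. Further samples then need no products. They show that replacing a $k$-dimensional block of condition number $\kappa_B$ in this way incurs a Kullback-Leibler (KL) divergence of at most $\frac12k(\kappa_B-1)^2$.

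Divergences add over independent samples. For $N$ samples, their bound gives total variation error at most $\frac12(\kappa_B-1)\sqrt{Nk}$, which says nothing once $N$ is large. Correcting each sample separately restores accuracy, but takes at least $N$ products. We ask what the best possible sampler does between these two options.

The answer involves the same quantity. For $\kappa_B\le2$, and up to logarithms, $(\kappa_B-1)\sqrt{Nk}$ products are necessary in the worst case and sufficient to remove the error, until this number reaches $N$ or $k$. A batch can therefore be made accurate with far fewer products than it has samples.

**Contributions.** Let $m_\star$ be the least number of products with which an algorithm can draw $N$ independent samples, to joint total variation error $\varepsilon\le1/10$, for every $I\preceq A\preceq\kappa I$. Arithmetic is exact, $\kappa$ is known, and only products are counted.

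1. **The cost of a batch.** For all $d,N\ge1$ and $\kappa>1$,
$$c\mu-1\le m_\star\le C(1+\mu)\log^3(Nd/\varepsilon),\qquad \mu=\min\{d,N\sqrt\kappa,(\kappa-1)\sqrt{Nd}\},$$
with absolute constants $c,C>0$ (Theorem 9).

2. **The leading constant.** For $\kappa\ge2$ and $N\le d$,
$$m_\star=\frac{N}{4\log\rho}\Big(\log\frac dN+O_\varepsilon\big(\log(\kappa\log3d)\big)\Big),\qquad\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$$
(Theorem 10). Thus, for fixed $\kappa$, $\varepsilon$ and $\alpha\in[0,1]$, a batch of $d^\alpha$ samples costs a fraction $1-\alpha+o(1)$ of $d^\alpha$ optimal single runs.

3. **Application to the Lanczos sampler.** Suppose the Schur complement left by a Lanczos run has spectrum in a known interval $[a,b]$, with $0<a<b$. Then $O\big((1+(b/a-1)\sqrt{Nd})\log^3(Nd/\varepsilon)\big)$ further products give an accurate batch (Corollary 11).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 constructs the sampler and Section 5 proves the lower bounds. Section 6 combines them, and Section 7 concludes.

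## 2 Related Work

We draw on three lines of work: Krylov samplers, matrix-vector lower bounds, and auxiliary-variable methods from lattice field theory.

### 2.1 Krylov Methods for Gaussian Sampling

Standard matrix-free samplers apply a polynomial in $A$ to each noise vector (Chow and Saad, 2014). Chewi et al. (2024) prove the bound $O(\min\{d,\sqrt\kappa\log(d/\varepsilon)\})$ for one sample. Fox and Parker (2014) show that the covariance of a Chebyshev-accelerated sampler converges at the squared rate $\rho^{-2\ell}$ after $\ell$ steps. Proposition 5 uses this known rate. What we add is a joint correction of the remaining covariance error, which allows the polynomial to stop earlier.

### 2.2 Matrix-Vector Lower Bounds

For one sample, Chewi et al. (2024) prove $\Omega(\min\{d,\sqrt\kappa\})$, and $\Omega(\sqrt\kappa\log d)$ when $\kappa$ is at most a small power of $d$. OpenAI (2026) obtains $\Omega(\log d)$ at $\kappa=2$ by testing the spectral measure of the output. The closest result to ours is that of Zhou and Suzuki (2026), who prove

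$$m_\star\ge\tfrac1{256}\min\big\{d,\ \sqrt\kappa\log\big(1+d/(\sqrt\kappa\,\varepsilon)\big)\big\}$$

for $N=1$, $\kappa\ge4$ and $\varepsilon\le1/16$.

These works concern a single sample. At $N=1$, the bound of Zhou and Suzuki is stronger than that of Theorem 9 by its logarithm, while Theorem 10 supplies the leading constant for $2\le\kappa\le d^{o(1)}$ and fixed $\varepsilon$. Our proof tests the matrix-valued spectral measure of the batch and bounds the degree of an associated determinant.

We use the conditioning property of Gaussian symmetric matrices from Simchowitz, El Alaoui and Recht (2018). For very large $\kappa$ we reduce to a kernel-overlap bound of Zhang et al. (2026), which builds on Braverman et al. (2020).

### 2.3 Pseudofermions and Hamiltonian Monte Carlo

Representing a determinant by an auxiliary Gaussian field is the pseudofermion method (Weingarten and Petcher, 1981). It is commonly combined with Hamiltonian Monte Carlo (Duane et al., 1987), and Clark and Kennedy (2004) reduce the force by splitting the determinant over several fields. Coupling chains through shared momenta (Mangoubi and Smith, 2017) and solving their equations with high-degree polynomials (Lee, Song and Vempala, 2018) are also established techniques.

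Our target contains no determinant that depends on the samples. We introduce one through $e^{\operatorname{tr}M}=\det e^M$, because the resulting force has low rank and can be evaluated with few products.

## 3 Matrix-Free Sampling of a Batch

### 3.1 Problem Statement

A symmetric $A\in\mathbb R^{d\times d}$ is *admissible* if $I\preceq A\preceq\kappa I$. By rescaling, any known interval $[a,\kappa a]$ with $a>0$ gives the same problem, and we use the word for these matrices too. An *exact batch* is $A^{-1/2}Z$, where $Z\in\mathbb R^{d\times N}$ is standard Gaussian, meaning that its entries are independent $\mathcal N(0,1)$.

An algorithm knows $d,N,\kappa,\varepsilon$. It chooses vectors $v$ and receives $Av$. Each choice, and the output $X\in\mathbb R^{d\times N}$, is a measurable function of the *transcript*, which consists of a random seed and the replies so far.

We write $m_\star(d,N,\kappa,\varepsilon)$ for the least $m$ such that some algorithm makes at most $m$ products on every run and, for every admissible $A$, has output law within total variation distance $\varepsilon$ of an exact batch. Reading the whole matrix gives $m_\star\le d$.

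Throughout, $0<\varepsilon\le1/10$ and $h=\log\rho\ge2/\sqrt\kappa$. The symbols $c,C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the spectral norm.

### 3.2 Gaussian Estimates

Let $G\in\mathbb R^{a\times b}$ be standard Gaussian, and let $R=R^\top$ be a fixed complex $a\times a$ matrix. Then

$$\mathbb E\|G\|\le\sqrt a+\sqrt b,\qquad \Pr\big(\|G\|>\sqrt a+\sqrt b+t\big)\le e^{-t^2/2},\tag{1}$$

$$\mathbb E\|G^\top RG-(\operatorname{tr}R)I_b\|\le C\|R\|(\sqrt{ab}+b).\tag{2}$$

These are standard (Vershynin, 2018). The second is the Hanson-Wright inequality with a union bound over a $1/4$-net, applied to the real and imaginary parts of $R$.

If $\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I_d\|\le t\le1/2$, the Gaussian KL formula and Pinsker's inequality give

$$\mathrm{TV}\big(\mathcal N(0,\Sigma_0)^{\otimes N},\mathcal N(0,\Sigma_1)^{\otimes N}\big)\le t\sqrt{Nd}.\tag{3}$$

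## 4 Sharing Products across the Batch

We first treat a precision matrix $I+E$, where $E$ is symmetric and $\|E\|\le\delta$ for a known $\delta\in(0,1/2]$. Put

$$n=\min\{N,d\},\quad\bar n=\max\{N,d\},\quad r=\lceil C_1\delta\sqrt{Nd}\,\rceil,\quad K=\lceil C_2\log(Nd/\varepsilon)\rceil,$$

where $C_1,C_2$ are large absolute constants. The generic constant $C$ does not depend on them, except in the final counts of products.

### 4.1 An Exact Auxiliary Representation

For $X,Y\in\mathbb R^{d\times N}$, define the symmetric $n\times n$ matrix

$$M(X,Y)=\begin{cases}X^\top EY+Y^\top EX,&N\le d,\\ EYX^\top+XY^\top E,&N>d.\end{cases}$$

This map is bilinear, with $\|M(X,Y)\|\le2\delta\|X\|\|Y\|$ and $\operatorname{tr}M=2\operatorname{tr}(X^\top EY)$. For a triple $w=(X,Y,\Theta)$ with $\Theta\in\mathbb R^{n\times r}$, set

$$V(w)=\tfrac12\operatorname{tr}\big(\Theta^\top(e^{M/r}-I)\Theta\big),\qquad \nu(dw)\propto\exp\big(-\tfrac12\|w\|_F^2-V(w)\big)\,dw.$$

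**Lemma 1 (Exact marginal).** *The measure $\nu$ is normalizable. Under $\nu$, the matrix $U=(X+Y)/\sqrt2$ is an exact batch for $I+E$.*

**Proof.** Integrating out $\Theta$ gives a constant times $\det(e^{M/r})^{-r/2}=e^{-\operatorname{tr}(X^\top EY)}$. With $U'=(X-Y)/\sqrt2$, the marginal density is therefore proportional to
$$\exp\big(-\tfrac12\operatorname{tr}U^\top(I+E)U-\tfrac12\operatorname{tr}U'^\top(I-E)U'\big).\qquad\blacksquare$$

Expand $V=\sum_{k\ge1}V_k$, where $V_k=\operatorname{tr}(\Theta^\top(M/r)^k\Theta)/(2\,k!)$. Put

$$\Theta^{(a)}=(M/r)^a\Theta,\qquad\Gamma_k=\frac1{r\,k!}\sum_{a+b=k-1}\Theta^{(a)}\Theta^{(b)\top}.$$

For fixed $\Theta$ we have $dV_k=\frac12\operatorname{tr}(\Gamma_k\,dM)$. Hence

$$\nabla V_k=\begin{cases}(EY\Gamma_k,\ EX\Gamma_k,\ \Theta^{(k)}/k!),&N\le d,\\(\Gamma_kEY,\ E\Gamma_kX,\ \Theta^{(k)}/k!),&N>d.\end{cases}\tag{4}$$

Write $f=\nabla V$ and $f_K=\sum_{k\le K}\nabla V_k$.

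Computing $\Theta^{(a+1)}$ from $\Theta^{(a)}$ takes two multiplications of $E$ with a $d\times r$ block. The blocks are $Y\Theta^{(a)}$ and $X\Theta^{(a)}$ if $N\le d$, and $YX^\top\Theta^{(a)}$ and $\Theta^{(a)}$ otherwise. The same multiplications supply every occurrence of $E$ in (4). Thus $f_K$ can be evaluated by sums, matrix products, and $2K$ multiplications of $E$ with a block of $r$ columns.

### 4.2 Control of the Force

We measure triples in the norm

$$\|w\|_*=n^{-1/2}\max\{\|X\|,\|Y\|,\|\Theta\|\}.$$

We extend $M$, $f$ and $f_K$ holomorphically to complex triples, keeping ordinary transposes.

Two real triples $p=(X_0,Y_0,\Theta_0)$ and $p'=(X_1,Y_1,\Theta_1)$ form a *good pair* if, for all $i,j\in\{0,1\}$,

$$\|X_i\|,\|Y_i\|\le4\sqrt{\bar n},\qquad\|\Theta_i\|\le4\sqrt n,\qquad\|M(X_i,Y_j)\|\le32\,\delta\sqrt{Nd}.$$

**Lemma 2 (Small force).** *Assume $r\le n$.*

*(i) Independent standard Gaussian triples form a good pair with probability at least $1-Ce^{-n}$.*

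*(ii) Let $(p,p')$ be good, and let $t$ and $w$ be complex with $|t|\le\pi$ and $\|w-p\cos t-p'\sin t\|_*\le14$. Then $\|M/r\|\le C/C_1$ at $w$. If $C_1$ is large enough, then also*
$$\|f(w)\|_*,\ \|f_K(w)\|_*\le10^{-3},\qquad\|f(w)-f_K(w)\|_*\le10^{-3}\,2^{-K}.$$

**Proof.** *(i)* The bounds on $X_i,Y_i,\Theta_i$ follow from (1). Let $G$ be a standard Gaussian $n\times n$ matrix. If $N\le d$, then given $Y_j$, the matrix $X_i^\top EY_j$ has the law of $G(Y_j^\top E^2Y_j)^{1/2}$. If $N>d$, then given $X_i$, the matrix $Y_jX_i^\top$ has the law of $G(X_iX_i^\top)^{1/2}$. In either case, (1) gives $\|M(X_i,Y_j)\|\le2\delta\cdot4\sqrt n\cdot4\sqrt{\bar n}$ outside an event of probability $Ce^{-n}$.

*(ii)* On the disc, $|\cos t|,|\sin t|\le\cosh\pi<12$. So the components of $w$ satisfy $\|X\|,\|Y\|\le C\sqrt{\bar n}$ and $\|\Theta\|\le C\sqrt n$.

Expand $M(X,Y)$ by bilinearity. The four terms that involve only $p$ and $p'$ are bounded because the pair is good. Each other term has one argument of norm at most $14\sqrt n$ and one of norm at most $C\sqrt{\bar n}$. Hence $\|M\|\le C\delta\sqrt{Nd}$.

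Put $\beta=\delta\sqrt{Nd}/r\le1/C_1$. Then $\|M/r\|\le C\beta$ and $\|\Gamma_k\|\le C(n/r)(C\beta)^{k-1}$. Since $\delta\sqrt{\bar n}\,n/r=\beta\sqrt n$, formula (4) gives
$$\|\nabla V_k\|_*\le(C\beta)^k\le10^{-3}\,2^{-k}$$
for large $C_1$. Summing over $k$ proves the claim. $\blacksquare$

### 4.3 Convergence and Cost of the Sampler

Consider the Hamiltonian trajectory $\ddot w=-w-f(w)$ with $w(0)=p+u$ and $\dot w(0)=p'$. Writing $w(t)=(p+u)\cos t+p'\sin t+v(t)$, we obtain

$$\ddot v+v=-f\big((p+u)\cos t+p'\sin t+v\big),\qquad v(0)=\dot v(0)=0.\tag{5}$$

Define $\mathcal S(u)=v(\pi/2)$, so that $w(\pi/2)=p'+\mathcal S(u)$. To define its computable version $\widehat{\mathcal S}(u)$, replace $f$ by $f_K$ in (5), take the degree-$K$ Taylor polynomial of the solution at $0$, and evaluate it at $\pi/2$.

**Lemma 3 (One trajectory).** *Computing $\widehat{\mathcal S}(u)$ takes at most $2K^2r$ products. If $r\le n$, the pair $(p,p')$ is good, and $\|u\|_*,\|\hat u\|_*\le1$, then $\|\mathcal S(u)\|_*,\|\widehat{\mathcal S}(\hat u)\|_*\le1$ and*
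$$\|\mathcal S(u)-\widehat{\mathcal S}(\hat u)\|_*\le\tfrac12\|u-\hat u\|_*+2^{-K}.$$

**Proof.** *Cost.* The Taylor coefficients satisfy
$$(j+1)(j+2)\,v_{j+2}=-v_j-[t^j]f_K(w(t)).$$
Coefficient $j$ of every intermediate quantity in the evaluation of $f_K$ depends only on coefficients $0,\dots,j$ of $w$. We compute and store these coefficients in increasing order. Since $E$ does not depend on $t$, each of the $2K$ block multiplications costs $r$ products per coefficient. Fewer than $K$ coefficients are needed.

*Existence on a disc.* Equation (5) is equivalent to
$$v(t)=-\int_0^t\sin(t-s)\,f\big((p+u)\cos s+p'\sin s+v(s)\big)\,ds,$$
with integration along the segment. Consider the functions $v$ that are continuous on $|t|\le\pi$, holomorphic inside, and bounded by $1$ in $\|\cdot\|_*$. For such $v$, the argument of $f$ lies within distance $13$ of $p\cos s+p'\sin s$. By Lemma 2 and Cauchy's estimate, $f$ and $f_K$ are $10^{-3}$-Lipschitz on that ball.

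The kernel has absolute integral at most $12\pi<38$. The right-hand side is therefore a contraction with constant $0.038$, and its fixed point satisfies $\sup\|v\|_*\le0.038$. The same holds for the solution $\hat v$ with data $\hat u$ and force $f_K$.

*Comparison.* For $e=\sup\|v-\hat v\|_*$, subtracting the two equations gives
$$e\le0.038\big(12\|u-\hat u\|_*+e+2^{-K}\big).$$
Hence $e\le\frac12\|u-\hat u\|_*+0.04\cdot2^{-K}$. The $j$th Taylor coefficient of $\hat v$ has norm at most $0.038\,\pi^{-j}$, so truncation changes $\hat v(\pi/2)$ by at most $0.038\cdot2^{-K}$. The stated bounds follow. $\blacksquare$

> **Algorithm 1: Batch sampler for the precision $I+E$**
>
> 1. Draw independent standard Gaussian triples $p_0,\dots,p_K$, and set $\hat u_0=0$.
> 2. For $j=1,\dots,K$, compute $\hat u_j=\widehat{\mathcal S}(\hat u_{j-1})$ with $(p,p')=(p_{j-1},p_j)$.
> 3. Write $p_K+\hat u_K=(X,Y,\Theta)$ and set $\hat U=(X+Y)/\sqrt2$.
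> 4. Return $\hat U+\tau Z$, where $\tau=2^{-K/3}$ and $Z$ is a fresh standard Gaussian matrix.
>
> *Total matrix-vector products: at most $2K^3r$.*

**Theorem 4 (Square-root sampler).** *Let $E$ be symmetric with $\|E\|\le\delta\le1/2$. A batch within total variation distance $\varepsilon$ of $\mathcal N(0,(I+E)^{-1})^{\otimes N}$ can be drawn with at most*
$$C\big(1+\delta\sqrt{Nd}\big)\log^3(Nd/\varepsilon)$$
*products with $E$.*

**Proof.** **Step 1: Small $n$.** Suppose $n\le r+K$. If $n=d$, read the matrix. If $n=N$, apply the degree-$K$ Taylor polynomial of $(I+E)^{-1/2}$ to each of $N$ standard Gaussian vectors. By (3), the error is at most $C2^{-K}\sqrt{Nd}\le\varepsilon$. In both cases the cost is at most $(r+K)K$.

Now assume $r,K\le n$ and use Algorithm 1. Let $\mathcal G$ be the event that all pairs $(p_{j-1},p_j)$ are good. It fails with probability at most $CKe^{-K}$.

**Step 2: A stationary chain.** From $p_0=(X_0,Y_0,\Theta_0)$, define $w_0=(X,Y,\Theta)$ by

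$$\binom XY=\begin{pmatrix}I&E\\E&I\end{pmatrix}^{-1/2}\binom{X_0}{Y_0},\qquad\Theta=e^{-M(X,Y)/(2r)}\Theta_0.$$

By the calculation in Lemma 1, $w_0\sim\nu$. Let $w_j$ be the position at time $\pi/2$ of the exact trajectory started at $w_{j-1}$ with velocity $p_j$. This chain is used only in the analysis.

The potential $\frac12\|w\|_F^2+V(w)$ is smooth and nonnegative. Conservation of energy bounds the velocity, so trajectories exist for all real times. The flow preserves energy and volume, and $p_j$ is independent of $w_{j-1}$. Hence $w_j\sim\nu$ for all $j$.

**Step 3: Coupling.** Put $u_j=w_j-p_j$, so that $u_j=\mathcal S(u_{j-1})$. On $\mathcal G$,
$$\|X-X_0\|,\ \|Y-Y_0\|\le8\delta\sqrt{\bar n}\le\frac{8r}{C_1\sqrt n}\le\frac{8\sqrt n}{C_1}.$$
Lemma 2(ii), applied to $(X,Y,\Theta_0)$ at $t=0$, gives $\|M(X,Y)/r\|\le C/C_1$. Therefore $\|\Theta-\Theta_0\|\le C\sqrt n/C_1$, and $\|u_0\|_*\le1$ for large $C_1$. Applying Lemma 3 $K$ times yields $\|u_K-\hat u_K\|_*\le3\cdot2^{-K}$.

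**Step 4: Total variation.** Let $U$ be the exact batch obtained from $w_K$ by Lemma 1. A $d\times N$ matrix has rank at most $n$, so $\|U-\hat U\|_F\le5n2^{-K}$ on $\mathcal G$. Conditioning on $p_0,\dots,p_K$ and comparing two shifted Gaussians gives
$$\mathrm{TV}(\hat U+\tau Z,\ U+\tau Z)\le CKe^{-K}+5n2^{-K}/\tau.$$
By (3), $\mathrm{TV}(U+\tau Z,U)\le C\tau^2\sqrt{Nd}$. The sum is at most $CKe^{-K}+C\sqrt{Nd}\,2^{-2K/3}$, which is at most $\varepsilon$ for large $C_2$. $\blacksquare$

### 4.4 General Condition Numbers

**Proposition 5 (Chebyshev reduction).** *Let $\ell\ge0$ be an integer and $\delta_\ell=2\rho^{-2\ell-1}$.*

*(i) If $\delta_\ell\sqrt{2Nd}\le\varepsilon$, then $m_\star\le N\ell$.*

*(ii) If $\delta_\ell\le1/2$, then $m_\star\le N\ell+C(2\ell+1)(1+\delta_\ell\sqrt{Nd})\log^3(Nd/\varepsilon)$.*

**Proof.** Let $\mathcal T$ be the Chebyshev polynomial of degree $2\ell+1$, let $y_0=(\kappa+1)/(\kappa-1)$, and set
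$$R(x)=\frac{\mathcal T\big(y_0-2x/(\kappa-1)\big)}{\mathcal T(y_0)},\qquad s(x)=\frac{1-R(x)}x.$$
Then $|R|\le\delta_\ell$ on $[1,\kappa]$, and $s$ is a polynomial of degree $2\ell$. Because the degree of $\mathcal T$ is odd and $y_0>1$, the difference $\mathcal T(y)-\mathcal T(y_0)$ has the sign of $y-y_0$. Hence $s\ge0$ on $\mathbb R$, and $s=a^2+b^2$ for real polynomials $a,b$ of degree at most $\ell$.

Put $E=-R(A)$, so that $I+E=As(A)$. If $y,y'$ are independent samples from $\mathcal N(0,(I+E)^{-1})$, then
$$a(A)y+b(A)y'=\sum_{j=0}^{\ell}A^j(a_jy+b_jy')$$
is Gaussian with covariance $s(A)(As(A))^{-1}=A^{-1}$. Horner's rule evaluates it with $\ell$ products.

It remains to supply $2N$ samples for $I+E$. For (i), use standard Gaussian vectors and apply (3). For (ii), use Theorem 4, where each product with $E$ costs $2\ell+1$ products with $A$. $\blacksquare$

## 5 Lower Bounds for Adaptive Samplers

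### 5.1 The Resolved and Unresolved Blocks

Fix a valid algorithm with $m=m_\star\le d$ products. We may assume that its queries $q_1,\dots,q_m$ are orthonormal, by orthogonalizing them and padding if necessary.

We draw $A$ at random and use the following *transfer rule*. Suppose an event determined by $(A,X)$ includes the admissibility of $A$ and has probability at least $0.9$ when $X$ is an exact batch. Then it has probability at least $0.8$ when $X$ is the output of the algorithm.

Let $W$ be a $d\times d$ matrix from the Gaussian orthogonal ensemble. It is symmetric, with independent entries $W_{ij}\sim\mathcal N(0,(1+\mathbf 1_{i=j})/d)$ for $i\le j$. Let $\sigma$ be the semicircle law on $[-2,2]$, and let $J=[-2-d^{-1/2},\,2+d^{-1/2}]$.

By eigenvalue rigidity (Erdős, Yau and Yin, 2012), with probability tending to one, every eigenvalue of $W$ lies within $d^{-3/5}$ of the corresponding quantile of $\sigma$. So for large $d$ the following event $\mathcal E$ has probability at least $0.99$:

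$$\operatorname{spec}W\subset J,\qquad\Big|\tfrac1d\operatorname{tr}\varphi(W)-\int\varphi\,d\sigma\Big|\le d^{-1/2}\sup_J|\varphi'|\quad\text{for all }\varphi\in C^1(J).\tag{6}$$

When $A$ is a known nonconstant affine function of $W$, products with $A$ and with $W$ are equivalent. Let $P_j^\perp$ project onto the orthogonal complement of $q_1,\dots,q_j$.

Given the transcript after $j$ products, $P_j^\perp WP_j^\perp$ has the law of $P_j^\perp W'P_j^\perp$, with $W'$ an independent copy of $W$ (Simchowitz et al., 2018). This follows by induction: rotate the next query to the first coordinate of the remaining block, and note that the reply reveals only its first row and column.

We call $H=P_m^\perp WP_m^\perp$ the unresolved block. The resolved part $W-H$ has rank at most $2m$. For a symmetric matrix $D$ and a $d\times k$ matrix $Y$, both determined by the transcript, the conditional law of $H$ and (1) give

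$$\mathbb E\big[|\operatorname{tr}HD|\,\big|\,\text{transcript}\big]\le\sqrt{2/d}\,\|D\|_F,\qquad\mathbb E\big[\|Y^\top HY\|\,\big|\,\text{transcript}\big]\le C\|Y\|^2\sqrt{k/d}.\tag{7}$$

### 5.2 Nearly Isotropic Matrices

An exact batch is correlated with $W$, and only the low-rank resolved part can produce this correlation.

**Proposition 6 (Rank bound).** *Let $\kappa>1$ and $\theta=\min\{\kappa-1,1\}$. Then $m_\star+1\ge c\min\{N,d,\theta\sqrt{Nd}\}$.*

**Proof.** By reducing $c$, we may assume that $d$ is large. Take $A=I+\delta W$ with $\delta=\theta/9$. On $\mathcal E$ its spectrum lies in $[1-\theta/3,1+\theta/3]$, whose endpoints have ratio at most $1+\theta\le\kappa$. By (6), we also have $d/2\le\operatorname{tr}(W^2A^{-1})\le Cd$ on $\mathcal E$.

Put $b=\delta\max\{N,d\}+\sqrt{Nd}$. It suffices to prove

$$\delta Nd\le C(m+1)b.\tag{8}$$

Let $D=XX^\top-NI$, and note that $WA^{-1}=W-\delta W^2A^{-1}$. For an exact batch, given $W$, the variable $\operatorname{tr}(WD)$ has mean $-\delta N\operatorname{tr}(W^2A^{-1})$ and variance $2N\|WA^{-1}\|_F^2\le CNd$. Also $\operatorname{tr}W\sim\mathcal N(0,2)$.

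By (1), (2) and Markov's inequality, with probability at least $0.9$ we have $\mathcal E$ together with

$$|\operatorname{tr}W|\le C,\qquad|\operatorname{tr}(WD)|\ge\tfrac12\delta Nd-C\sqrt{Nd},$$

$$\|X\|^2\le Cd\ \text{ and }\ \|X^\top WX\|\le Cb\quad\text{if }N\le d,\qquad\qquad\|D\|\le Cb\quad\text{if }N>d.$$

For the last line we applied (2) to $Z^\top WA^{-1}Z$ and to $ZZ^\top$, respectively. By the transfer rule, these properties hold for the algorithm with probability at least $0.8$. With positive probability, the random quantities in (7) used below are at the same time within a constant factor of their bounds.

*Case $N\le d$.* Apply (7) to $XX^\top$ and to $X$. Both $|\operatorname{tr}X^\top HX|$ and $\|X^\top HX\|$ are then at most $C\sqrt{Nd}$. Moreover $N|\operatorname{tr}W|\le C\sqrt{Nd}$. The matrix $X^\top(W-H)X$ has rank at most $2m$ and norm at most $Cb$, so
$$\tfrac12\delta Nd-C\sqrt{Nd}\le|\operatorname{tr}X^\top(W-H)X|\le Cmb.$$

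*Case $N>d$.* By (7), $|\operatorname{tr}HD|\le C\|D\|$. Since $\|W-H\|\le6$, we have $|\operatorname{tr}(W-H)D|\le12m\|D\|$. Hence $|\operatorname{tr}WD|\le C(m+1)b$.

Both cases give (8). $\blacksquare$

### 5.3 Ill-Conditioned Matrices

We use Theorem 4.6 of Zhang et al. (2026), which states the following. Let $G\in\mathbb R^{n\times(n-k)}$ be standard Gaussian, and let $\Pi$ project onto $\ker G^\top$. After $m\le n-k$ adaptive products with $GG^\top$, every rank-$k$ orthogonal projector $P$ determined by the transcript satisfies

$$\mathbb E\operatorname{tr}(P\Pi)\le\frac{2k(m+k)}{n-m}.\tag{9}$$

The bound also holds for projectors of smaller rank, since they can be enlarged.

**Proposition 7 (Kernel bound).** *If $n=\lfloor\min\{d,N\sqrt\kappa/100\}\rfloor\ge300N$, then $m_\star>n/100$.*

**Proof.** Padding $A$ with an identity block reduces the claim to dimension $n$. Take $k=3N$ and
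$$A=I+\frac{\kappa-1}{9n}\,GG^\top.$$
By (1), this matrix is admissible with probability at least $1-e^{-n/2}$.

For an exact batch, write $X_0=\Pi X$ and $X_1=X-X_0$. Given $G$, these are independent, and $X_0$ is standard Gaussian on a $k$-dimensional space. Moreover,
$$\mathbb E[X_1^\top X_1\mid G]\preceq\frac{9n}{\kappa-1}\operatorname{tr}\big((G^\top G)^{-1}\big)I_N.$$
Let $P_X$ project onto the column space of $X$. Since $X^\top X\succeq X_0^\top X_0$, the formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\operatorname{tr}\big((I-\Pi)P_X\big)\le\mathbb E\operatorname{tr}\big(X_1^\top X_1(X_0^\top X_0)^{-1}\big)\le\frac{9n}{\kappa-1}\cdot\frac{n-k}{k-1}\cdot\frac N{k-N-1}\le\frac N{1000}.$$

By Markov's inequality and the transfer rule, the output of the algorithm satisfies $\operatorname{tr}(\Pi P_X)\ge N/2$ with probability at least $0.8$. The expectation of this trace is therefore at least $0.4N$. If $m\le n/100$, then (9) bounds it by $0.13N$, a contradiction. $\blacksquare$

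### 5.4 The Sharp Logarithm

We now study the $N\times N$ matrix $X^\top(z-W)^{-1}X$. After a change of variable, an exact batch makes it close to a function with a pole, while every algorithm makes it close to a matrix polynomial. A determinant compares the two across all $N$ samples at once.

**Theorem 8 (Degree bound).** *For $\kappa\ge2$ and $1\le N\le d$,*
$$m_\star\ge\frac N{4h}\Big(\log\frac dN-C\log(\kappa\log3d)\Big).$$

**Proof.** Put $\gamma=1/(\kappa\log3d)\le1/2$, and note that $h\le2$. We may assume $d/N\ge\gamma^{-C_0}$ for a large absolute constant $C_0$, and $m\le N\log(d/N)/(4h)$. Otherwise the claim is immediate. In particular, $m\le N/\gamma$. Set

$$k=2m+N,\qquad\eta=\sqrt{k/d},\qquad\text{so that}\qquad d^{-1/2}\le\eta\le\sqrt{3N/(\gamma d)}.$$

The constants in the estimates below do not depend on $C_0$. We choose $C_0$ so that $d$ is large and $\eta$ is at most a sufficiently small multiple of $\gamma^2$.

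**Step 1: The instance and the test function.** Take $A=x_0I-W$, where
$$x_0=(2+d^{-1/2})\frac{\kappa+1}{\kappa-1}=\rho_0+\rho_0^{-1},\qquad\rho_0>1.$$
On $\mathcal E$, the matrix $A$ is admissible and $\|A^{-1}\|\le\kappa/4\le1/\gamma$. We have $\cosh h=(\kappa+1)/(\kappa-1)$ and $\cosh(h+t)\ge(1+t^2/2)\cosh h$ for $t\ge0$. It follows that
$$\log\rho_0\le h+d^{-1/4}\le h+\gamma.$$

Let $\zeta$ range over the circle $|\zeta|=e^{-\gamma}$, write $\langle\cdot\rangle$ for the average over this circle, and put $z=\zeta+\zeta^{-1}$. Then
$$|z-2\cos\phi|=|\zeta|^{-1}|1-\zeta e^{i\phi}||1-\zeta e^{-i\phi}|\ge\gamma^2,$$
so $\operatorname{dist}(z,J)\ge\gamma^2/2$. On $\mathcal E$, the resolvents at $z$ of $W$ and of all its compressions therefore have norm at most $2\gamma^{-2}$. Define
$$\Phi(\zeta)=d^{-1}X^\top(z-W)^{-1}X.$$

**Step 2: Exact batches.** The semicircle law satisfies $\int(z-x)^{-1}d\sigma(x)=\zeta$. Partial fractions give
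$$\int\frac{d\sigma(x)}{(z-x)(x_0-x)}=\frac\zeta{\rho_0-\zeta}.$$
On $J$, the integrand is bounded by $C\gamma^{-3}$ and its derivative by $C\gamma^{-5}$.

For an exact batch, $\Phi=d^{-1}Z^\top(z-W)^{-1}A^{-1}Z$. Apply (2) and (6) for each $\zeta$, average over the circle, and use Markov's inequality and (1). With probability at least $0.9$, we obtain $\mathcal E$ together with

$$\|X\|^2\le Cd/\gamma,\qquad\Big\langle\Big\|\Phi-\frac\zeta{\rho_0-\zeta}I_N\Big\|\Big\rangle\le C\gamma^{-5}\eta.\tag{10}$$

By the transfer rule, this holds for the algorithm with probability at least $0.8$. From now on, $X$ is its output.

**Step 3: The resolved block.** Define
$$g_j=P_j^\perp Wq_j,\qquad\alpha_j=q_j^\top Wq_j,\qquad L=\sum_{j=1}^mg_jq_j^\top,\qquad P=I-P_m^\perp.$$
Telescoping the matrices $P_j^\perp WP_j^\perp$ gives

$$W=L+L^\top+\sum_j\alpha_jq_jq_j^\top+H.\tag{11}$$

Since $q_i^\top g_j=0$ for $i\le j$, the matrix $L$ is nilpotent.

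The $\alpha_j$ have law $\mathcal N(0,2/d)$, so $\mathbb E\max_j|\alpha_j|\le\sqrt{2m/d}\le\eta$. Given the past, $g_j\sim\mathcal N(0,P_j^\perp/d)$. Take fresh independent $\xi_{ij}\sim\mathcal N(0,1/d)$. Then the vectors $\tilde g_j=g_j+\sum_{i\le j}\xi_{ij}q_i$ are independent with law $\mathcal N(0,I/d)$.

By (2), their Gram matrix is within $C\eta$ of $I_m$ in expected norm. The triangular matrix $(\xi_{ij})_{i\le j}$ is a conditional expectation of a full Gaussian matrix, so its expected norm is at most $2\eta$. Hence, with probability at least $0.99$,

$$\max_j|\alpha_j|\le C\eta,\qquad\|L^\top L-P\|\le C\eta.\tag{12}$$

Equations (11) and (12) are a finite version of the shift model for semicircular elements (Voiculescu, Dykema and Nica, 1992).

**Step 4: Eliminating the unresolved block.** Choose from the transcript a $k$-dimensional subspace $\mathcal V$ that contains all $q_j$, all $g_j$ and the columns of $X$. We regard $L$ and $P$ as operators on $\mathcal V$. On $\mathcal V\oplus\mathcal V^\perp$, write

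$$W=\begin{pmatrix}W_1&B^\top\\B&W_2\end{pmatrix},\qquad S=z-W_1-B^\top(z-W_2)^{-1}B.$$

Then $S^{-1}$ is the compression of $(z-W)^{-1}$ to $\mathcal V$, and $\Phi=d^{-1}X^\top S^{-1}X$. We make three estimates.

- By (7), (11) and (12), $\|W_1-L-L^\top\|\le C\eta$ with probability at least $0.98$.

- Since $Wq_j\in\mathcal V$, we have $BP=0$. Given the transcript, the remaining $k-m$ columns of $B$ have independent $\mathcal N(0,1/d)$ entries and are independent of $W_2$. Condition also on $W_2$. Whenever $\operatorname{spec}W_2\subset J$, which holds on $\mathcal E$, inequality (2) bounds the conditional expectation of
$$\big\|B^\top(z-W_2)^{-1}B-d^{-1}\operatorname{tr}\big((z-W_2)^{-1}\big)(I-P)\big\|$$
by $C\gamma^{-2}\eta$.

- By block inversion, $(z-W)^{-1}-0\oplus(z-W_2)^{-1}$ has rank at most $k$. On $\mathcal E$ its norm is at most $4\gamma^{-2}$. With (6), this gives $|d^{-1}\operatorname{tr}(z-W_2)^{-1}-\zeta|\le C\gamma^{-4}\eta$.

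Thus $S$ is close to $\zeta^{-1}I-L-L^\top+\zeta P$. Define
$$F(\zeta)=(I-\zeta L^\top)(I-\zeta L)=I-\zeta(L+L^\top)+\zeta^2L^\top L.$$
The three estimates, (12) and Markov's inequality show that, with probability at least $0.9$, we have $\mathcal E$, (12) and
$$\big\langle\|S-\zeta^{-1}F\|\big\rangle\le C\gamma^{-4}\eta.$$

Fix an outcome on which these and (10) all hold. By (12), $\|\zeta L\|\le e^{-\gamma/2}$, so $\|F^{-1}\|\le C\gamma^{-2}$. Also $\|S^{-1}\|\le2\gamma^{-2}$. The resolvent identity then gives $\langle\|S^{-1}-\zeta F^{-1}\|\rangle\le C\gamma^{-8}\eta$. Combining this with (10), and using $\rho_0\le C$, we obtain

$$\big\langle\|\Delta\|\big\rangle\le C\gamma^{-9}\eta,\qquad\text{where}\quad\Delta(\zeta)=I_N-\frac{\rho_0-\zeta}{d}\,X^\top F(\zeta)^{-1}X.\tag{13}$$

**Step 5: Counting the degree.** Because $L$ is nilpotent, $\det F=1$ and $F^{-1}$ is a matrix polynomial. So $\chi(\zeta)=\det\Delta(\zeta)$ is a polynomial, and $\chi(\rho_0)=1$. By Sylvester's identity,
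$$\chi(\zeta)=\det\big(F(\zeta)-t\,XX^\top/d\big)\quad\text{at }t=\rho_0-\zeta.$$

In an orthonormal basis of $\mathcal V$ that starts with $q_1,\dots,q_m$, entry $(i,j)$ of $F$ has degree at most $\mathbf 1_{i\le m}+\mathbf 1_{j\le m}$. Treating $t$ as a separate variable, the determinant therefore has degree at most $2m$ in $\zeta$. Its degree in $t$ is at most $\operatorname{rank}X\le N$. Hence $\deg\chi\le k$.

We finish with the argument of Bernstein's lemma on polynomial growth. The function $\log|\chi(\zeta)/\zeta^k|$ is subharmonic outside the circle, including at infinity. Its value at $\rho_0$ is at most its Poisson average over the circle, and the Poisson kernel at $\rho_0$ is at most $C/\gamma$. Using $|\chi|\le\|\Delta\|^N$, Jensen's inequality and (13), we get

$$-k\log\rho_0\le k\gamma+N\log\big(C\gamma^{-10}\eta\big).$$

Substituting the bounds on $\rho_0$ and $\eta$ gives
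$$(2m+N)(h+2\gamma)\ge N\Big(\tfrac12\log\frac dN-C\log\frac1\gamma\Big).$$
Since $m\gamma\le N$ and $h+2\gamma\le3$, the left side is at most $2mh+7N$. This proves the theorem. $\blacksquare$

## 6 The Matrix-Vector Cost of a Batch

### 6.1 Matching Bounds

**Theorem 9 (Cost up to logarithms).** *Let $d,N\ge1$, $\kappa>1$ and $0<\varepsilon\le1/10$, and put $\mu=\min\{d,N\sqrt\kappa,(\kappa-1)\sqrt{Nd}\}$. Then*
$$c\mu-1\le m_\star(d,N,\kappa,\varepsilon)\le C(1+\mu)\log^3(Nd/\varepsilon).$$

**Proof.** *Upper bound.* We have $m_\star\le d$, and Proposition 5(i) gives $m_\star\le CN\sqrt\kappa\log(Nd/\varepsilon)$. If $\kappa\le3$, Theorem 4 with $E=2A/(\kappa+1)-I$ gives the third term. If $\kappa>3$, then $\kappa-1\ge\kappa^{1/4}$. The third term is then at least the geometric mean of the first two and does not affect $\mu$.

*Lower bound.* If Proposition 7 applies, it gives $m_\star\ge c\min\{d,N\sqrt\kappa\}\ge c\mu$. Otherwise $\mu\le C\min\{N,d\}$. With $\theta=\min\{\kappa-1,1\}$, this implies $\mu\le C\min\{N,d,\theta\sqrt{Nd}\}$, and Proposition 6 finishes the proof. $\blacksquare$

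For example, take $N=d$, $\kappa=1+d^{-1/2}$ and $\varepsilon=1/10$. Then about $\sqrt d$ products are necessary and sufficient for $d$ samples.

**Theorem 10 (Leading constant).** *For each $0<\varepsilon\le1/10$ there is a constant $C_\varepsilon$ such that, for all $\kappa\ge2$ and $1\le N\le d$,*
$$\Big|\frac{4\log\rho}N\,m_\star(d,N,\kappa,\varepsilon)-\log\frac dN\Big|\le C_\varepsilon\log(\kappa\log3d).$$

**Proof.** The lower bound is Theorem 8. For the upper bound, put $\Lambda=\log(d^2/\varepsilon)$ and recall that $h\le2$.

If $N\le\Lambda^4$, take the least $\ell$ allowed by Proposition 5(i). Then $m_\star\le N\ell$ and
$$4h\ell\le\log(Nd)+C_\varepsilon\le\log(d/N)+8\log\Lambda+C_\varepsilon.$$

If $N>\Lambda^4$, take the least $\ell$ with $\delta_\ell\le\Lambda^{-4}\sqrt{N/d}$. Then $\delta_\ell\le1/2$ and
$$4h\ell\le\log(d/N)+8\log\Lambda+C.$$
In particular, $2\ell+1\le C\Lambda/h$. The second term in Proposition 5(ii) is therefore at most $C(\Lambda/h)(N/\Lambda^4)\Lambda^3=CN/h$. $\blacksquare$

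For fixed $\kappa\ge2$ and $\varepsilon$, a single sample costs $(1+o(1))\log d/(4\log\rho)$ products. In a batch of $\lceil d/\log^2d\rceil$ samples, each costs only $O(\log\log d)$, although the whole batch uses $o(d)$ products.

### 6.2 Application to the Lanczos Sampler

We use the notation of Fifen et al. (2026). After $m<d$ Lanczos steps, $Q_m$ is the Krylov basis, $Q_{m,\perp}$ is an orthonormal basis of its complement, and $T_m=Q_m^\top AQ_m$. The Schur complement of $T_m$ in $A$ is $S_\perp$.

**Corollary 11 (Correcting the isotropic complement).** *Let $A$ be positive definite. Suppose the spectrum of $S_\perp$ lies in a known interval $[a,b]$ with $0<a<b$. Then a batch within total variation distance $\varepsilon$ of $\mathcal N(0,A^{-1})^{\otimes N}$ can be drawn with at most*
$$C\big(1+(b/a-1)\sqrt{N(d-m)}\big)\log^3(Nd/\varepsilon)$$
*further products.*

**Proof.** The matrix $B=Q_{m,\perp}-Q_mT_m^{-1}(AQ_m)^\top Q_{m,\perp}$ is known from the Lanczos run. Block elimination gives
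$$S_\perp=B^\top AB,\qquad A^{-1}=Q_mT_m^{-1}Q_m^\top+BS_\perp^{-1}B^\top.$$
A product with $S_\perp$ thus costs one product with $A$. Draw a batch $Y$ for $S_\perp$ by Theorem 9, and return $Q_mT_m^{-1/2}Z+BY$ for an independent standard Gaussian $Z\in\mathbb R^{m\times N}$. $\blacksquare$

**Remark 12 (Limit of a reused basis).** Theorem 9 counts all products, including those spent on the basis and on trace estimation. Suppose a sampler is accurate on all admissible matrices with a total budget $m$, where $m+1<cd$. Then, however it models the complement,
$$N\le C\max\Big\{\frac{m+1}{\sqrt\kappa},\ \frac{(m+1)^2}{(\kappa-1)^2d}\Big\}.$$

## 7 Conclusion

Matrix-vector products can be shared between independent Gaussian samples, and we have determined by how much, up to logarithms. For a nearly isotropic precision matrix, the cost grows as the square root of the batch size while $(\kappa-1)\sqrt{Nd}$ lies between $1$ and $\min\{N,d\}$. At a fixed condition number $\kappa\ge2$ and with $N\le d$, sharing replaces $\log d$ by $\log(d/N)$ in the cost per sample, up to an additive $O(\log\log d)$. No adaptive algorithm does better.

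These are worst-case results for a fixed budget of products, with exact arithmetic and known spectral bounds. Algorithm 1 has large constants and performs substantial dense arithmetic, and we have not tested it numerically. The cubic logarithm in Theorem 9 may not be necessary, and Theorem 10 identifies the leading constant only when $\log(d/N)$ is much larger than $\log(\kappa\log3d)$.
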